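\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}{H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathcal{T}}

\title{Optimal approximation ratios for least squares with composite capped $\ell_p$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capped $\ell_p$ functions replace the composite $\ell_0$ regularizer in order to make minimization easier. We determine how much is gained in the worst case. Fix positive rational numbers $p,\lambda,\gamma$, set $K:=\sqrt{\lambda}\,\gamma^{1/p}$, and consider minimizing $\|Ax-b\|_2^2+\lambda\sum_i\min(\gamma|(Bx)_i|^p,1)$, where $A$ has full column rank and $B^\top B\preceq A^\top A$. For $0<p<1$, approximation within any constant ratio is NP-hard. For $1\le p<2$, a convex relaxation attains in polynomial time every ratio above an explicit number $\beta_p(K)$, which is asymptotic to $K/2$, and every ratio below $\beta_p(K)$ is NP-hard. For $p\ge2$, the threshold is a strictly smaller number $\alpha_p(K)\ge\beta_p(K)/2$, given by a variational formula. A randomized algorithm based on semidefinite programming attains every larger ratio, and every smaller ratio is NP-hard. If linear constraints are allowed, the threshold is $\beta_p(K)$ for all $p\ge1$. For the truncated quadratic it equals $(1+\sqrt{1+\lambda\gamma})/2$. All lower bounds hold already when $A=I$ and $B^\top B=I$, with $B$ part of the input. We also show that no constant ratio is attainable for any $p$ and $\gamma$, unless $\mathrm{P}=\mathrm{NP}$, when the data fitting function is the indicator function on a Euclidean ball.
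\end{abstract}

\section{Introduction}
Many signals and images become sparse after a linear transform, such as a difference operator or a tight frame. Let $B\in\R^{m\times n}$ be this transform, let $\phi:\R^n\to[0,+\infty]$ be a data fitting function, and let $\lambda>0$. The composite $\ell_0$ regularization problem is
\begin{equation}\label{model:l0}
\min\{\Phi(x):=\phi(x)+\lambda\|Bx\|_0: x\in\R^n\}.
\end{equation}
It is NP-hard, and numerical methods usually work with a continuous substitute. For $p,\gamma>0$, let $\varphi_\gamma(t):=\min(\gamma|t|^p,1)$ and $\psi_\gamma(y):=\sum_{i=1}^m\varphi_\gamma(y_i)$. The capped $\ell_p$ approximation of problem \eqref{model:l0} is
\begin{equation}\label{model:cap}
\min\{\Psi_\gamma(x):=\phi(x)+\lambda\psi_\gamma(Bx): x\in\R^n\}.
\end{equation}
Li and Zhang \cite{LZ} interpret it as a penalty method by means of the identity
\begin{equation}\label{eq:split}
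\psi_\gamma(y)=\min\{\|v\|_0+\gamma\|u\|_p^p: u+v=y\}.
\end{equation}
For a large class of functions $\phi$, they prove that problem \eqref{model:cap} has optimal solutions and approaches problem \eqref{model:l0} as $\gamma\to+\infty$. For certain $\phi$, including indicator functions on balls, they prove that the two problems have the same solutions once $\gamma$ is large. The case $p=2$ underlies the algorithms of \cite{XLXJ,ZDL}. Further results on exact relaxations are given in \cite{BC,BTW,SBA}.

These results describe what is lost by passing from \eqref{model:l0} to \eqref{model:cap}. They leave open what is gained, since problem \eqref{model:cap} is itself nonconvex. In this paper we ask for the smallest ratio $\rho$ such that a polynomial time algorithm can always find $x$ with $\Psi_\gamma(x)\le\rho\min\Psi_\gamma$. We mainly consider
\begin{equation}\label{eq:ls}
\phi(x)=\|Ax-b\|_2^2+\iota_C(x),\qquad \mathrm{rank}(A)=n,\qquad B^\top B\preceq A^\top A,
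\end{equation}
where $\iota_C$ is the indicator function on a nonempty polyhedron $C$. The last condition is a normalization, because a scalar factor of $B$ can be absorbed into $\gamma$. The parameters $p,\lambda,\gamma$ are fixed positive rational numbers, and $A,B,b,C$ form the rational input.

Hardness results for nonconvex regularization have so far not come with matching algorithms. Alexeev and Ward \cite{AW} prove that inverse problems with truncated quadratic regularization are NP-hard, even up to an additive error. Chen, Ye and Wang \cite{CYW} give additive hardness for a broad class of concave penalties. Clarkson, Wang and Woodruff \cite{CWW} show that regression with a capped loss is hard to approximate within some constant larger than one. On the algorithmic side, constant ratios are known for problem \eqref{model:l0} when $A=I$ and $B$ is the difference operator of a graph \cite{BVZ,FG}. For other operators, convex relaxations are obtained by flattening the penalty until the data fitting term compensates for its concavity. This is the first stage of the graduated nonconvexity method \cite{BZ}, and the same construction appears in \cite{Car,PS,SBA}. Stronger semidefinite relaxations of $\ell_0$ regularized least squares are studied in \cite{DCL}. We know of no earlier work that determines the best ratio for problem \eqref{model:cap} with a general operator $B$.

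Set $K:=\sqrt\lambda\,\gamma^{1/p}$. For $p\ge1$, define
\begin{equation}\label{def:betap}
\beta_p(K):=\frac{1}{1-\theta^2},\qquad \theta:=\max_{0\le u\le1}\Big(\sqrt{1-u^p}-\frac{1-u}{K}\Big).
\end{equation}
Then $\beta_p(K)/K\to1/2$ as $K\to+\infty$, and
\begin{equation}\label{eq:closed}
\beta_1(K)=\begin{cases}16/(16-K^2),&K\le2,\\ K^2/(2K-1),&K\ge2,\end{cases}
\qquad\qquad \beta_2(K)=\frac{1+\sqrt{1+K^2}}{2}.
\end{equation}
We call a number the \emph{threshold} of a class of problems if every larger ratio is attained in randomized polynomial time and every smaller ratio is NP-hard. Our contributions are as follows.
\begin{itemize}
\item We find the threshold of problem \eqref{model:cap} for every $p$, $\lambda$ and $\gamma$ when $\phi$ is given by \eqref{eq:ls} with $C=\R^n$. It is infinite for $0<p<1$ and equals $\beta_p(K)$ for $1\le p<2$. For $p\ge2$ it is the number $\alpha_p(K)$ of Definition \ref{def:test}, which satisfies $\alpha_p(K)>1$ and $\beta_p(K)/2\le\alpha_p(K)<\beta_p(K)$.
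\item When polyhedra $C$ are allowed, the threshold is $\beta_p(K)$ for every $p\ge1$. It is attained by one convex problem. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial number of subsequent continuation or descent steps improves the worst-case ratio of the classical convex relaxation.
\item We show that exactness does not remove the difficulty. If $\phi$ is the indicator function on a Euclidean ball, every constant ratio is NP-hard for all $p$ and $\gamma$. For least squares with $p=1$ and $K\ge2$, the lower bound $\beta_1(K)$ persists on instances whose optimal values in \eqref{model:l0} and \eqref{model:cap} agree up to a factor $1+\epsilon$, for any fixed $\epsilon>0$.
\end{itemize}

The lower bounds hold for denoising with a Parseval frame, that is, for $A=I$ and $B^\top B=I$. We obtain them by encoding a smooth label cover instance in a linear subspace. This technique is due to Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, and we follow its formulation by Bri\"et, Regev and Saket \cite{BRS}. The idea of matching Gaussian rounding with a central limit argument comes from work on homogeneous norm problems \cite{DTV,KNS} and on constraint satisfaction \cite{Rag}. Our objective is not homogeneous. We therefore use families of rows with different offsets and variances, all of which must share a single Gaussian scale. The reduction does not use unique games.

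Section 2 introduces two constants attached to a penalty and studies them for capped $\ell_p$ functions. Section 3 gives the algorithms. The hard frames are constructed in Section 4, and the thresholds are derived in Section 5. Section 6 discusses other penalties. The numerical details of the algorithms are in the Appendix.

\section{Envelopes and test families}
This section contains the scalar facts on which both the algorithms and the lower bounds rest. We write $\N_k:=\{1,\dots,k\}$ and denote by $\xi$ a standard normal random variable. Random variables denoted by $Y$ or $Z$ take finitely many values. Most arguments use only the following properties of the penalty $g=\lambda\varphi_\gamma$.

\begin{hypothesis}\label{hyp}
The function $g:\R\to\R$ is even, continuous, bounded, nondecreasing on $[0,+\infty)$ and not identically zero, and $g(0)=0$.
\end{hypothesis}

Such a function is uniformly continuous. We set $h(t):=t^2+g(t)$ and $G(y):=\sum_i g(y_i)$, and we consider
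\begin{equation}\label{model:g}
\min\{\Psi(x):=\phi(x)+G(Bx):x\in\R^n\}.
\end{equation}

\begin{definition}\label{def:env}
Let $g$ satisfy H\ref{hyp}. Its envelope is
$$
g^\flat(d):=\inf\{\Var\,Y+\E g(Y):\E Y=d\}.
$$
We denote by $\beta(g)$ the smallest $\beta$ such that $g\le\beta g^\flat$, and set $\beta(g):=+\infty$ if there is none.
\end{definition}

Since $\Var\,Y+\E g(Y)=\E h(Y)-d^2$, the function $t\mapsto t^2+g^\flat(t)$ is the largest convex minorant of $h$. Thus $g^\flat$ is the quadratic envelope of \cite{Car}. It is continuous, and $0\le g^\flat\le g$.

The substitution $t\mapsto\sqrt\lambda\,t$, followed by division by $\lambda$, turns $t^2+\lambda\varphi_\gamma(t)$ into $t^2+\min(|Kt|^p,1)$. It does not change the ratios defined in this section. For capped $\ell_p$ functions we may therefore assume in this section that
\begin{equation}\label{eq:normal}
g(t)=\min(|Kt|^p,1),\qquad T:=1/K.
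\end{equation}

\begin{proposition}\label{prop:beta}
Let $g$ be given by \eqref{eq:normal}. Then the following statements hold:
\begin{itemize}
\item[(i)] If $0<p<1$, then $\beta(g)=+\infty$.
\item[(ii)] If $p\ge1$, then $\beta(g)=\beta_p(K)>1$. Moreover, \eqref{eq:closed} holds and $\beta_p(K)/K\to1/2$ as $K\to+\infty$.
\item[(iii)] If $p>1$, then there exists $c_1>0$ such that, for all $t\ge0$,
$$
g(t)\le\big(\beta(g)-c_1\min(|t-T|,1)\big)\,g^\flat(t).
$$
\end{itemize}
\end{proposition}
\begin{proof}
For $0<d<1$, let $Y$ equal $1$ with probability $d$ and $0$ otherwise. This gives $g^\flat(d)\le2d$, while $g(d)=(Kd)^p$ for small $d$. Item (i) follows.

Let $p\ge1$. Set $r:=\max\{t+\sqrt{1-g(t)}:0\le t\le T\}$, and let $a$ be a maximizer. The maximized function has left derivative $-\infty$ at $T$, so $a<T<r$. Also $r-T=\theta<1$. The concave function $q(t):=1-(r-t)^2$ satisfies $q\le g$ on $[0,+\infty)$, with equality at $a$ and $r$. Hence the increasing affine function $t^2+q(t)$ lies below $h$ and touches it at $a$ and $r$. The function $h$ is even, and it is convex on $[-T,T]$ and on $[T,+\infty)$. Replacing it by its chords on $[a,r]$ and $[-r,-a]$ therefore gives its largest convex minorant. Thus
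\begin{equation}\label{eq:env}
g^\flat(t)=q(|t|)\ \text{ if } a\le|t|\le r,\qquad g^\flat(t)=g(t)\ \text{ otherwise}.
\end{equation}
Set $\beta:=1/q(T)=\beta_p(K)>1$. The function $g-\beta q$ is convex on $[a,T]$ and on $[T,r]$. Its values at $a$, $T$ and $r$ are $(1-\beta)g(a)$, $0$ and $1-\beta$. So $g\le\beta g^\flat$, with equality at $T$, and $\beta(g)=\beta$.

For $p=1$ we have $\theta=\max\{w-w^2/K:0\le w\le1\}$. For $p=2$ we have $\theta=(\sqrt{1+K^2}-1)/K$. This yields \eqref{eq:closed}. In general,
$$
K(1-\theta)=\min_{0\le u\le 1}\big(K(1-\sqrt{1-u^p})+1-u\big)\le1,
$$
and the minimizers tend to $0$ as $K\to+\infty$. Hence $K(1-\theta)\to1$, which completes Item (ii).

If $p>1$, then $t+\sqrt{1-g(t)}$ has derivative $1$ at $0$, so $a>0$. The values of $g-\beta q$ at $a$ and $r$ are then negative. Convexity gives $g(t)-\beta q(t)\le-c_1|t-T|$ on $[a,r]$ for some $c_1\in(0,\beta-1]$. Since $q\le1$, Item (iii) follows from \eqref{eq:env}.
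\end{proof}

The constant $\beta(g)$ measures the cost of replacing a random variable by its mean. The next constant allows Gaussian noise to be added to the means of several variables, with one common scale.

\begin{definition}\label{def:test}
A test family $\T$ is a finite family of triples $(w_j,Y_j,\sigma_j)$ with $w_j>0$, $\sigma_j\ge0$ and $\Var\,Y_j\le\sigma_j^2$. Set $d_j:=\E Y_j$, $\bar\sigma^2:=\sum_jw_j\sigma_j^2$, and
$$
c_\T:=\bar\sigma^2+\sum_jw_j\E g(Y_j),\qquad
S_\T(s):=\sum_jw_j\E g(d_j+s\sigma_j\xi),\qquad
R_\T(s):=\bar\sigma^2s^2+S_\T(s).
$$
We define
$$
\alpha(g):=\sup\Big\{\frac{\inf_{s\ge0}R_\T(s)}{c_\T}:\ \T\text{ is a test family with }c_\T>0\Big\},
$$
and write $\alpha_p(K):=\alpha(\lambda\varphi_\gamma)$.
\end{definition}

If $\bar\sigma=0$, then $R_\T\equiv c_\T$. In particular $\alpha(g)\ge1$, and if $\alpha(g)$ is finite, then $\inf R_\T\le\alpha(g)c_\T$ for every test family. Since $|d+\varsigma\xi|\ge|d|$ with probability at least $1/2$, we also have
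\begin{equation}\label{eq:half}
S_\T(s)\ge S_\T(0)/2=R_\T(0)/2\quad\text{for all }s\ge0.
\end{equation}

\begin{proposition}\label{prop:alpha}
Let $g$ satisfy H\ref{hyp}. Then the following statements hold:
\begin{itemize}
\item[(i)] $\beta(g)=\sup\{R_\T(0)/c_\T:c_\T>0\}$, and $\beta(g)/2\le\alpha(g)\le\beta(g)$.
\item[(ii)] If $g(t)/t^2\to+\infty$ as $t\to0$, then $\alpha(g)=\beta(g)$.
\item[(iii)] If $h$ is not convex, then $\alpha(g)>1$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $R_\T(0)=\sum_jw_jg(d_j)$ and $c_\T\ge\sum_jw_jg^\flat(d_j)$, so the supremum in Item (i) is at most $\beta(g)$. Families with one triple show that it equals $\beta(g)$. The remaining inequalities follow from \eqref{eq:half}.

We next prove Item (ii). Take any $Y_1$, with mean $d_1$ and standard deviation $\sigma_1$, and let $\delta>0$. Choose $s_0>0$ such that $\E g(d_1+s\sigma_1\xi)\ge g(d_1)-\delta$ for $0\le s\le s_0$. By assumption, every sufficiently small $\sigma_2>0$ satisfies $\delta\sigma_2^{-2}\E g(s_0\sigma_2\xi)\ge g(d_1)$. Consider
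\begin{equation}\label{eq:two}
\T:=\{(1,Y_1,\sigma_1),\ (\delta\sigma_2^{-2},0,\sigma_2)\}.
\end{equation}
The first triple gives $R_\T(s)\ge g(d_1)-\delta$ for $s\le s_0$. The second gives $R_\T(s)\ge g(d_1)$ for $s\ge s_0$, by monotonicity of $g$. Also $c_\T=\sigma_1^2+\E g(Y_1)+\delta$. Letting $\delta\to0$ and taking the supremum over $Y_1$ proves Item (ii).

For Item (iii), choose $d$ with $g^\flat(d)<g(d)$. Let $\ell$ be an affine function supporting $t^2+g^\flat(t)$ at $d$. Then $h-\ell$ is continuous, nonnegative, and positive at $d$. Hence
$$
\varsigma\mapsto\E(h-\ell)(d+\varsigma\xi)=\varsigma^2+\E g(d+\varsigma\xi)-g^\flat(d)
$$
is continuous and positive on $[0,+\infty)$. It tends to $+\infty$, so its infimum $f_0$ is positive. Choose $Y$ with mean $d$ and $\Var\,Y+\E g(Y)<g^\flat(d)+f_0$. The family with the single triple $(1,Y,\sqrt{\Var\,Y})$ satisfies $0<c_\T<\inf R_\T$.
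\end{proof}

Item (ii) applies to capped $\ell_p$ functions with $p<2$. For $p\ge2$ its conclusion fails. The reason is that a small Gaussian perturbation gives a gain of first order near the cap and a loss of only second order elsewhere.

\begin{proposition}\label{prop:strict}
If $p\ge2$, then $\alpha_p(K)<\beta_p(K)$ for every $K>0$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:normal} and write $\beta:=\beta_p(K)$. Let $Y$ have mean $d$ and variance at most $\sigma^2$. By symmetry we may take $d\ge0$. Set
$$
D:=\sigma^2+\E g(Y),\qquad F:=s^2\sigma^2+\E g(d+s\sigma\xi).
$$
It suffices to find $s>0$ and $\rho<\beta$, independent of $Y$ and $\sigma$, such that $F\le\rho D$. Note that $D\ge\max(\sigma^2,g^\flat(d))$. Set $D_0:=(1+1/\beta)/2<1$. We distinguish three cases, with $s\in(0,1)$ small in terms of $p$ and $K$ only.

Suppose first that $|d-T|\ge s^{3/2}$. With $L:=p(p-1)K^2/2$, the function $g(t)-Lt^2$ is concave. Jensen's inequality and Item (iii) of Proposition \ref{prop:beta} give
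$$
F\le g(d)+(1+L)s^2\sigma^2\le\big(\beta-c_1s^{3/2}+(1+L)s^2\big)D.
$$

Suppose next that $D\ge D_0$. Then $F\le s^2D+1\le(s^2+1/D_0)D$, and $1/D_0<\beta$.

Suppose finally that $|d-T|<s^{3/2}$ and $D<D_0$. Then $\sigma\le1$. As $g$ is $pK$-Lipschitz,
$$
D_0>\E g(Y)\ge1-pK(s^{3/2}+\sigma).
$$
So $\sigma\ge\sigma_0:=(1-D_0)/(2pK)$ for small $s$. On the event $-2\le\xi\le-1$ we then have $0\le d+s\sigma\xi\le T-s\sigma_0/2$, and therefore $g(d+s\sigma\xi)\le1-Ks\sigma_0/2$. Thus $F\le1-c_2s+s^2$ with a constant $c_2>0$. By \eqref{eq:env}, $D\ge1/\beta-2rs^{3/2}$.

For sufficiently small $s$, each case gives $F\le\rho D$ with a constant $\rho<\beta$.
\end{proof}

A test family is called \emph{rational} if $\bar\sigma>0$, $\sigma_j^2=\Var\,Y_j$ for all $j$, and the weights, values and probabilities are all rational. The reduction in Section 4 uses only such families.

\begin{lemma}\label{lema:rational}
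Let $g$ satisfy H\ref{hyp} and let $\rho\ge1$. If $\rho<\alpha(g)$, then some rational test family satisfies $\inf R_\T>\rho c_\T$. If $\rho<\beta(g)$, then some rational test family satisfies $R_\T(0)>\rho c_\T$.
\end{lemma}
\begin{proof}
Start with any family satisfying the required inequality. It has $\bar\sigma>0$. Add to $Y_j$ an independent variable that takes each of the values $\pm\sqrt{(\sigma_j^2-\Var\,Y_j)/\epsilon}$ with probability $\epsilon/2$ and is zero otherwise. The variance becomes $\sigma_j^2$, the function $R_\T$ is unchanged, and $c_\T$ changes by at most $\epsilon\sup g\sum_jw_j$. Now perturb the weights, values and probabilities to rational numbers, and recompute the means and variances. The quantities $c_\T$ and $R_\T(s)$ are jointly continuous in these data and $s$. So is $\inf R_\T$, because $R_\T(s)\ge\bar\sigma^2s^2$ confines the minimization to a compact interval. Thus the strict inequality survives.
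\end{proof}

\section{Approximation algorithms for problem \eqref{model:cap}}
We now show that the constants of Section 2 are attained by algorithms.

\subsection{When $\phi-\|B\cdot\|_2^2$ is convex}
This case includes \eqref{eq:ls}. Define
$$
\Psi^\flat(x):=\phi(x)+\sum_{i=1}^mg^\flat((Bx)_i).
$$

\begin{theorem}\label{thm:convex}
Let $g$ satisfy H\ref{hyp} with $\beta(g)<+\infty$. Let $\phi\ge0$ be such that $\phi-\|B\cdot\|_2^2$ is convex. Then the following statements hold:
\begin{itemize}
\item[(i)] $\Psi^\flat$ is convex and $\Psi^\flat\le\Psi\le\beta(g)\Psi^\flat$. Every minimizer $x$ of $\Psi^\flat$ satisfies $\Psi(x)\le\beta(g)\inf\Psi$.
\item[(ii)] If $p\ge1$, $\rho>\beta_p(K)$ and $\phi$ is given by \eqref{eq:ls}, then problem \eqref{model:cap} can be solved within ratio $\rho$ in deterministic polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
The function $\Psi^\flat$ is the sum of $\phi(x)-\|Bx\|_2^2$ and the convex functions $(Bx)_i^2+g^\flat((Bx)_i)$. The inequalities follow from $g^\flat\le g\le\beta(g)g^\flat$, $\beta(g)\ge1$ and $\phi\ge0$. This proves Item (i). Item (ii) follows by minimizing $\Psi^\flat$ to sufficient accuracy, as in Item (i) of Lemma \ref{lema:bits}.
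\end{proof}

\subsection{When $\phi$ is an unconstrained least squares function}
Let $C=\R^n$ and $p\ge2$. We combine the splitting \eqref{eq:split} with a perspective relaxation of the kind used in \cite{DCL}. The variables are $x\in\R^n$, a symmetric matrix $X$, and $u,v,z\in\R^m$:
\begin{equation}\label{model:sdp}
\begin{aligned}
\min\quad&\tr(AXA^\top)-2b^\top Ax+\|b\|_2^2+\lambda\sum_{i=1}^m\Big(z_i+\frac{\gamma|u_i|^p}{(1-z_i)^{p-1}}\Big)\\
\text{s.t.}\quad&X\succeq xx^\top,\qquad u+v=Bx,\qquad z\in[0,1]^m,\\
&\frac{u_i^2}{1-z_i}+\frac{v_i^2}{z_i}\le(BXB^\top)_{ii},\qquad i\in\N_m.
\end{aligned}
\end{equation}
Here $0/0:=0$ and $t/0:=+\infty$ for $t>0$. This is a convex problem. We round its solution by adding a Gaussian vector whose scale is tuned to the instance, in the spirit of \cite{FL}.

\begin{proposition}\label{prop:round}
The optimal value of problem \eqref{model:sdp} is at most $\min\Psi_\gamma$. If $(x,X,u,v,z)$ is feasible with objective value $J$, and $\Xi$ is a centered Gaussian vector with covariance $\Sigma:=X-xx^\top$, then
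$$
\inf_{s\ge0}\E\Psi_\gamma(x+s\Xi)\le\alpha_p(K)\,J.
$$
\end{proposition}
\begin{proof}
Given $x$, set $X=xx^\top$. Take $(u_i,v_i,z_i)=(0,(Bx)_i,1)$ if $\gamma|(Bx)_i|^p\ge1$, and $(u_i,v_i,z_i)=((Bx)_i,0,0)$ otherwise. This point is feasible with value $\Psi_\gamma(x)$, which proves the first claim.

For the second claim, let $Y_i$ equal $u_i/(1-z_i)$ with probability $1-z_i$ and $v_i/z_i$ with probability $z_i$. Set $\sigma_i^2:=(B\Sigma B^\top)_{ii}$. The constraints give $\E Y_i=(Bx)_i$ and $\Var\,Y_i\le\sigma_i^2$. With $g=\lambda\varphi_\gamma$,
$$
\E g(Y_i)\le\lambda\Big(z_i+\frac{\gamma|u_i|^p}{(1-z_i)^{p-1}}\Big).
$$
Set also $Y_0:=0$ and $\sigma_0^2:=\tr((A^\top A-B^\top B)\Sigma)\ge0$. The family $\T:=\{(1,Y_i,\sigma_i):0\le i\le m\}$ has $\bar\sigma^2=\tr(A\Sigma A^\top)$. Consequently,
$$
J\ge\|Ax-b\|_2^2+c_\T,\qquad \E\Psi_\gamma(x+s\Xi)\le\|Ax-b\|_2^2+R_\T(s).
$$
The claim follows from Definition \ref{def:test} and $\alpha_p(K)\ge1$.
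\end{proof}

Proposition \ref{prop:round} and Items (ii) and (iii) of Lemma \ref{lema:bits} give the following result.

\begin{theorem}\label{thm:sdp}
Let $p\ge2$ and $\rho>\alpha_p(K)$, and let $\phi$ be given by \eqref{eq:ls} with $C=\R^n$. Then a randomized polynomial time algorithm solves problem \eqref{model:cap} within ratio $\rho$ with probability at least $2/3$.
\end{theorem}

\section{Parseval frames from label cover instances}
In this section we turn a test family into hard instances of problem \eqref{model:g}. The unknown is divided into blocks. A block equal to a coordinate vector reproduces the variables $Y_j$, whereas a block with only small entries produces nearly Gaussian variables. Label cover makes it hard to tell whether blocks of the first kind are available.

A label cover instance consists of a regular graph $(V,E)$, integers $k,l$, and a map $\pi_{e,v}:\N_k\to\N_l$ for each edge $e$ and each end $v$ of $e$. A labeling $f:V\to\N_k$ satisfies the edge $e=uv$ if $\pi_{e,u}(f(u))=\pi_{e,v}(f(v))$. We use the following theorem of \cite{GRSW}, in the form stated in \cite{BRS}.

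\begin{theorem}[Smooth label cover]\label{thm:slc}
For every $\zeta>0$ there exists $t\in\N$ such that, for every $\mu>0$, there exist $k,l\in\N$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges (positive instances) from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges (negative instances). This holds for instances satisfying the following conditions:
\begin{itemize}
\item[(a)] For each $v\in V$ and $i\ne i'$, at most a fraction $\mu$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
\item[(b)] Every fiber $\pi_{e,v}^{-1}(j)$ has at most $t$ elements.
\item[(c)] For $\delta>0$, a set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{itemize}
\end{theorem}

Let $\mathbb{S}$ be the subspace of all $a=(a_v)_{v\in V}$, $a_v\in\R^k$, such that
$$
\sum_{i\in\pi_{e,u}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)\quad\text{for all }e=uv\in E,\ j\in\N_l.
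$$
If $f$ satisfies all edges, then the vector whose block $a_v$ is the $f(v)$-th coordinate vector belongs to $\mathbb{S}$. The next lemma is the decoding argument of \cite{BRS,GRSW}. We prove it in the form needed here.

\begin{lemma}\label{lema:decode}
Let $M\ge1$ and $\eta,\delta\in(0,1)$. The parameters $\zeta,\mu$ in Theorem \ref{thm:slc} can be chosen so that, for every negative instance and every $a\in\mathbb{S}$, the set
$$
V':=\{v\in V:\|a_v\|_2\le M,\ \|a_v\|_\infty\ge\eta\}
$$
has fewer than $\delta|V|$ elements.
\end{lemma}
\begin{proof}
Set $\zeta:=\frac{\delta^2}{4}(\frac{\eta}{2M})^4$, which determines $t$. Then set $\Lambda:=(4tM/\eta)^2$ and $\mu:=\delta^2/(4\Lambda^2)$. Suppose that $|V'|\ge\delta|V|$. For $v\in V'$, define
$$
L_v:=\{i:|a_v(i)|\ge\eta/(4t)\},\qquad L_v':=\{i:|a_v(i)|\ge\eta/2\}.
$$
Then $|L_v|\le\Lambda$ and $1\le|L_v'|\le(2M/\eta)^2$. Call an edge $e$ inside $V'$ good if $\pi_{e,v}$ is injective on $L_v$ at both ends $v$. By (a), at most $\mu\Lambda^2|E|$ edges inside $V'$ are not good. By (c), at least $\delta^2|E|/4$ edges are good.

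Let $e=uv$ be good. Choose $i$ with $|a_u(i)|\ge\eta$ and set $j:=\pi_{e,u}(i)$. The other elements of $\pi_{e,u}^{-1}(j)$ lie outside $L_u$. By (b), the sum of $a_u$ over this fiber has absolute value at least $3\eta/4$. The sum of $a_v$ over $\pi_{e,v}^{-1}(j)$ is the same. In that sum, the elements outside $L_v$ contribute at most $\eta/4$ in absolute value, and at most one element lies in $L_v$. Hence $\pi_{e,v}^{-1}(j)$ meets $L_v'$.

Label each $v\in V'$ independently by a uniform element of $L_v'$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\eta/(2M))^4$. So some labeling satisfies at least a fraction $\zeta$ of all edges, a contradiction.
\end{proof}

We also need a uniform version of the central limit theorem.

\begin{lemma}\label{lema:clt}
Let $g$ satisfy H\ref{hyp}, let $M,\epsilon>0$, and let $Z_1,Z_2,\dots$ be independent copies of a centered variable $Z$ with variance $\sigma^2$. There exists $\eta>0$ such that
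$$
\Big|\E g\Big(d+\sum_{i=1}^ka(i)Z_i\Big)-\E g(d+\|a\|_2\sigma\xi)\Big|\le\epsilon
$$
for all $k\in\N$, $d\in\R$ and $a\in\R^k$ with $\|a\|_2\le M$ and $\|a\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
By mollification, there is a function $\tilde g$ with bounded third derivative and $\|g-\tilde g\|_\infty\le\epsilon/3$. Replace the $Z_i$ one at a time by independent copies of $\sigma\xi$. The first two moments agree. By Taylor's formula, the expectation of $\tilde g$ changes in total by at most
$$
\tfrac16\|\tilde g'''\|_\infty\big(\E|Z|^3+\sigma^3\E|\xi|^3\big)\sum_i|a(i)|^3.
$$
The last sum is at most $\eta M^2$, so this bound is below $\epsilon/3$ for small $\eta$.
\end{proof}

We can now give the reduction.

\begin{proposition}\label{prop:red}
Let $g$ satisfy H\ref{hyp}, let $\T$ be a rational test family, and let $0<\delta<1/4$. For suitable parameters in Theorem \ref{thm:slc}, one can compute from a label cover instance, in polynomial time, an integer $N\ge1$, a rational matrix $B$ with $B^\top B=I$, a rational polytope $C$ and a rational point $b\in C$. With $\Psi(x):=\|x-b\|_2^2+G(Bx)$, the following statements hold:
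\begin{itemize}
\item[(i)] For a positive instance, some $x^*\in C$ satisfies
$$
\|x^*-b\|_2^2=N\bar\sigma^2,\qquad G(Bx^*)\le N\Big(\sum_jw_j\E g(Y_j)+\delta\Big).
$$
\item[(ii)] For a negative instance,
\begin{align}
\Psi(x)&\ge N(1-\delta)(\inf R_\T-\delta)&&\text{for all }x,\label{eq:no1}\\
\Psi(x)&\ge N(1-\delta)(R_\T(0)-2\delta)&&\text{for }x\in C,\label{eq:no2}\\
G(Bx)&\ge N(1-2\delta)(R_\T(0)/2-\delta)&&\text{if }\|x-b\|_2^2\le N\bar\sigma^2.\label{eq:no3}
\end{align}
\item[(iii)] For every instance and every $x$, $\Psi(x)\ge N(\sum_jw_jg^\flat(d_j)-\delta)$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Constants.} Set $\Gamma:=\bar\sigma^2+\sup g\sum_jw_j$. Choose $M$ with $M^2\ge1/\delta$ and $\bar\sigma^2M^2\ge\Gamma$. Let $\mathbf{Z}_j\in\R^k$ have independent coordinates distributed as $Y_j-d_j$. For $\tau\in\R$ and $a\in\R^k$, define
$$
H(\tau,a):=\sum_jw_j\E g(\tau d_j+\langle a,\mathbf{Z}_j\rangle).
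$$
By Lemma \ref{lema:clt}, the uniform continuity of $g$, and the continuity of $S_\T$ and $g^\flat$, there exists $\eta\in(0,1)$, independent of $k$, such that
\begin{align}
H(\tau,a)&\ge S_\T(\|a\|_2)-\delta&&\text{if }|\tau-1|\le\eta,\ \|a\|_2\le M,\ \|a\|_\infty\le\eta,\label{eq:eta1}\\
S_\T(s)&\ge S_\T(0)-\delta&&\text{if }0\le s\le\sqrt\eta,\label{eq:eta2}\\
\textstyle\sum_jw_jg^\flat(\tau d_j)&\ge\textstyle\sum_jw_jg^\flat(d_j)-\delta&&\text{if }|\tau-1|\le\eta.\label{eq:eta3}
\end{align}
Take the label cover parameters from Lemma \ref{lema:decode}. This fixes $k$.

Choose an integer $N_0\ge4\sup g/\delta$ such that $N_0\sum_jw_jd_j^2$ and all numbers $N_0w_j\Prob(\mathbf{Z}_j=\omega)$ are integers, and $N_0\bar\sigma^2=\kappa^2$ for some $\kappa\in\N$. To obtain it, take an integer $N_1$ that clears all denominators, and multiply it by the integer $N_1\bar\sigma^2$ and by a large square. Let $\mathcal{L}$ be the list containing, for each $j$ and $\omega$, exactly $N_0w_j\Prob(\mathbf{Z}_j=\omega)$ copies of the pair $(d_j,\omega)$. Then
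\begin{equation}\label{eq:orth}
\sum_{(d,\omega)\in\mathcal{L}}\omega\omega^\top=\kappa^2I,\qquad\sum_{(d,\omega)\in\mathcal{L}}d\,\omega=0.
\end{equation}
None of these objects depends on the graph.

\emph{The instance.} Set $N:=N_0|V|$. Choose a positive integer $Q=O(\sqrt N)$ with $Q^2\eta^2\ge N\Gamma$ and $Q^2\ge N\sum_jw_jd_j^2$. By Lagrange's theorem, there are integers $q_1,\dots,q_4$ with
$$
q_1^2+\dots+q_4^2=Q^2-N\sum_jw_jd_j^2.
$$
Exhaustive search finds them in polynomial time. Let $P$ be the orthogonal projection onto $\mathbb{S}$. It is a rational matrix, computable in polynomial time. Write the unknown as $x=(y,x_0)\in\R^{k|V|}\times\R$, and set
$$
a:=Py/\kappa\in\mathbb{S},\qquad\tau:=x_0/Q.
$$
We define $Bx$ by listing its entries:
\begin{equation}\label{def:B}
\tau d+\langle a_v,\omega\rangle\quad(v\in V,\ (d,\omega)\in\mathcal{L}),\qquad\text{the entries of }y-Py,\qquad q_1\tau,\dots,q_4\tau.
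\end{equation}
By \eqref{eq:orth},
$$
\|Bx\|_2^2=\kappa^2\|a\|_2^2+\|y-Py\|_2^2+Q^2\tau^2=\|x\|_2^2,
$$
so $B^\top B=I$. Let $b:=(0,Q)$ and
$$
C:=\Big\{x:\tau=1,\ y=Py,\ a_v\ge0\text{ and }\sum_ia_v(i)\le1\text{ for all }v\in V\Big\}.
$$
For every $x$ we have
\begin{equation}\label{eq:lower}
\|x-b\|_2^2\ge N_0\bar\sigma^2\sum_{v}\|a_v\|_2^2+Q^2(\tau-1)^2,\qquad G(Bx)\ge N_0\sum_{v}H(\tau,a_v).
\end{equation}
In particular, $|\tau-1|>\eta$ implies $\|x-b\|_2^2>N\Gamma$. Such a point satisfies \eqref{eq:no1} and Item (iii), and it is excluded in \eqref{eq:no2} and \eqref{eq:no3}. For the lower bounds we may therefore assume $|\tau-1|\le\eta$.

\emph{Item (i).} Let $f$ satisfy all edges, let $a_v$ be the $f(v)$-th coordinate vector, and set $x^*:=(\kappa a,Q)\in C$. Then $\|x^*-b\|_2^2=N\bar\sigma^2$. The first group of entries in \eqref{def:B} consists of $Nw_j\Prob(Y_j=\chi)$ copies of $\chi$, for each $j$ and each value $\chi$ of $Y_j$. The second group vanishes. The last four entries cost at most $4\sup g\le\delta N$.

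\emph{Item (ii).} Call $v$ large if $\|a_v\|_2>M$, and flat if $\|a_v\|_2\le M$ and $\|a_v\|_\infty<\eta$. By Lemma \ref{lema:decode}, at least $(1-\delta)|V|$ vertices are large or flat. A large vertex has $\bar\sigma^2\|a_v\|_2^2\ge\Gamma\ge\inf R_\T$. By \eqref{eq:eta1}, a flat vertex has
$$
\bar\sigma^2\|a_v\|_2^2+H(\tau,a_v)\ge R_\T(\|a_v\|_2)-\delta.
$$
All terms in \eqref{eq:lower} are nonnegative, so \eqref{eq:no1} follows.

If $x\in C$, then $\|a_v\|_2^2\le\|a_v\|_\infty\le1$ for all $v$. Thus no vertex is large, and flat vertices have $\|a_v\|_2\le\sqrt\eta$. Now \eqref{eq:eta1} and \eqref{eq:eta2} give \eqref{eq:no2}.

If $\|x-b\|_2^2\le N\bar\sigma^2$, then $\sum_v\|a_v\|_2^2\le|V|$. So at most $\delta|V|$ vertices are large, and at least $(1-2\delta)|V|$ are flat. Now \eqref{eq:eta1} and \eqref{eq:half} give \eqref{eq:no3}.

\emph{Item (iii).} The variable $\tau d_j+\langle a_v,\mathbf{Z}_j\rangle$ has mean $\tau d_j$ and variance $\sigma_j^2\|a_v\|_2^2$. By Definition \ref{def:env},
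$$
\bar\sigma^2\|a_v\|_2^2+H(\tau,a_v)\ge\sum_jw_jg^\flat(\tau d_j)\quad\text{for every }v.
$$
We conclude by \eqref{eq:eta3} and \eqref{eq:lower}.
\end{proof}

\section{Approximation thresholds for problem \eqref{model:cap}}
We now combine the reduction with the algorithms. We say that a ratio $\rho$ is NP-hard if it is NP-hard to distinguish two cases whose optimal values are separated by a factor greater than $\rho$. This rules out deterministic polynomial time algorithms with ratio $\rho$ unless $\mathrm{P}=\mathrm{NP}$, and randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{When $\phi$ is a least squares function}
We first state the lower bounds for a general penalty.

\begin{proposition}\label{prop:hard}
Let $g$ satisfy H\ref{hyp}, and consider problem \eqref{model:g} with $B^\top B=I$. Then the following statements hold:
\begin{itemize}
\item[(i)] For $\phi=\|\cdot-b\|_2^2$, every ratio $\rho$ with $1\le\rho<\alpha(g)$ is NP-hard.
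\item[(ii)] For $\phi=\|\cdot-b\|_2^2+\iota_C$ with a polytope $C$, every ratio $\rho$ with $1\le\rho<\beta(g)$ is NP-hard.
\end{itemize}
\end{proposition}
\begin{proof}
For Item (i), Lemma \ref{lema:rational} provides a rational family with $\inf R_\T>\rho c_\T$. Choose $\delta$ such that $(1-\delta)(\inf R_\T-\delta)>\rho(c_\T+\delta)$, and apply Proposition \ref{prop:red}. The optimal value is at most $N(c_\T+\delta)$ for positive instances and obeys \eqref{eq:no1} for negative instances. For Item (ii), take a family with $R_\T(0)>\rho c_\T$ and use \eqref{eq:no2} in the same way.
\end{proof}

The main result of the paper follows.

\begin{theorem}\label{thm:main}
Fix positive rational numbers $p,\lambda,\gamma$ and set $K:=\sqrt\lambda\,\gamma^{1/p}$. For problem \eqref{model:cap} with $\phi$ given by \eqref{eq:ls}, the following statements hold:
\begin{itemize}
\item[(i)] If $0<p<1$, then every constant ratio is NP-hard, even for $C=\R^n$.
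\item[(ii)] If $1\le p<2$ and $C=\R^n$, then the threshold is $\beta_p(K)$.
\item[(iii)] If $p\ge2$ and $C=\R^n$, then the threshold is $\alpha_p(K)$. It satisfies $\alpha_p(K)>1$ and $\beta_p(K)/2\le\alpha_p(K)<\beta_p(K)$.
\item[(iv)] If $p\ge1$ and the polyhedron $C$ is part of the input, then the threshold is $\beta_p(K)$.
\end{itemize}
All lower bounds hold with $A=I$ and $B^\top B=I$. The algorithms in Items (ii) and (iv) are deterministic.
\end{theorem}
\begin{proof}
Let $g=\lambda\varphi_\gamma$. For $p<2$, Item (ii) of Proposition \ref{prop:alpha} gives $\alpha(g)=\beta(g)$. All lower bounds therefore follow from Propositions \ref{prop:beta} and \ref{prop:hard}. The upper bounds are Theorems \ref{thm:convex} and \ref{thm:sdp}. For $p\ge2$, the function $h$ is not convex because $\beta(g)>1$. The inequalities in Item (iii) then follow from Propositions \ref{prop:alpha} and \ref{prop:strict}.
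\end{proof}

\subsection{When $\phi$ is the indicator function on a ball}
For each fixed instance of this type, problems \eqref{model:l0} and \eqref{model:cap} have the same solutions for large $\gamma$ \cite{LZ}. However, the data fitting term has no curvature, and no value of $\gamma$ gives a bounded ratio.

\begin{theorem}\label{thm:ball}
Fix rational $p,\gamma>0$. For the problem
$$
\min\{\psi_\gamma(Bx):\|x-b\|_2^2\le\nu\},
$$
with rational input $B,b,\nu$ and $B^\top B=I$, every constant ratio is NP-hard.
\end{theorem}
\begin{proof}
Let $g=\varphi_\gamma$ and choose a rational $d$ with $g(d)=1$. For rational $\delta\in(0,1/4)$, let $Y$ equal $d/\delta$ with probability $\delta$ and $0$ otherwise. Apply Proposition \ref{prop:red} to the single triple $(1,Y,\sqrt{\Var\,Y})$, and set $\nu:=N\bar\sigma^2$. The optimal value is at most $2\delta N$ for positive instances. By \eqref{eq:no3}, it is at least $N(1-2\delta)(1/2-\delta)$ for negative instances. The quotient is unbounded as $\delta\to0$.
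\end{proof}

\subsection{When the capped $\ell_1$ approximation is nearly exact}
Let $p=1$ and $\phi=\|\cdot-b\|_2^2$, and let $B^\top B=I$. Call an instance \emph{$\epsilon$-exact} if $\min\Phi\le(1+\epsilon)\min\Psi_\gamma$. Since $\Psi_\gamma\le\Phi$, Theorem \ref{thm:convex} gives for such instances
$$
\min\Psi^\flat\le\min\Phi\le(1+\epsilon)\beta_1(K)\min\Psi^\flat.
$$
Thus near exactness at a moderate $\gamma$ allows the optimal value of the composite $\ell_0$ problem to be estimated by a convex problem. For $K\ge2$, this estimate is optimal up to the factor $1+\epsilon$.

\begin{theorem}\label{thm:exact}
Let $p=1$, let $\lambda,\gamma>0$ be rational with $K=\sqrt\lambda\,\gamma\ge2$, and let $\epsilon>0$. On $\epsilon$-exact instances, every ratio $\rho$ with $1\le\rho<K^2/(2K-1)$ is NP-hard, both for problem \eqref{model:l0} and for problem \eqref{model:cap}.
\end{theorem}
\begin{proof}
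Let $g=\lambda\varphi_\gamma$, $d:=1/\gamma$ and $\ell:=\lambda(2K-1)/K^2$. By the proof of Proposition \ref{prop:beta}, $g^\flat(d)=\ell$. For $r>d$, let $Y_1$ equal $r$ with probability $d/r$ and $0$ otherwise. Then
$$
\Var\,Y_1+\lambda\Prob(Y_1\ne0)=dr-d^2+\lambda d/r,
$$
which equals $\ell$ at $r=\sqrt\lambda$. Given a small rational $\delta>0$, choose a rational $r$ for which it is at most $\ell+\delta$.

Form the family \eqref{eq:two} with rational $\sigma_2$. Replace its zero variable by $Y_2$, which takes each of the values $\pm\sigma_2/q$ with probability $q^2/2$ and is zero otherwise. For small rational $q>0$, we obtain a rational test family with
$$
\inf R_\T\ge\lambda-\delta,\qquad\sum_jw_j\big(\sigma_j^2+\lambda\Prob(Y_j\ne0)\big)\le\ell+3\delta.
$$
Apply Proposition \ref{prop:red}. For a positive instance, Item (iii) and the description of $Bx^*$ in the proof of Item (i) give
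$$
N(\ell-\delta)\le\min\Psi_\gamma\le\min\Phi\le\Phi(x^*)\le N(\ell+4\delta).
$$
By \eqref{def:B}, the vector $Bb$ has at most $N+4$ nonzero entries. For a negative instance we thus have
$$
N(1-\delta)(\lambda-2\delta)\le\min\Psi_\gamma\le\min\Phi\le\Phi(b)\le N(\lambda+\delta).
$$
For small $\delta$, both kinds of instances are $\epsilon$-exact. The gap between them tends to $\lambda/\ell=K^2/(2K-1)$ as $\delta\to0$.
\end{proof}

\section{Conclusions and extensions}
We have determined the approximation threshold of capped $\ell_p$ regularized least squares under the normalization \eqref{eq:ls}. For $p<1$, capping gives no bounded ratio. For $p\ge1$, the ratio is bounded independently of the dimension, but it grows in proportion to $\sqrt\lambda\,\gamma^{1/p}$ as the penalty approaches the $\ell_0$ norm. The convex relaxation is optimal except for unconstrained problems with $p\ge2$, where semidefinite programming with Gaussian rounding is strictly better and is optimal. These are worst-case statements in which $B$ is part of the input. A particular wavelet frame or difference operator may allow better ratios. We have not found a closed form for $\alpha_p(K)$ when $p\ge2$.

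The results under H\ref{hyp} apply to other bounded penalties. If $t^2+g(t)$ is convex, then denoising with a Parseval frame is a convex problem, as used in \cite{PS}. If it is not convex, Propositions \ref{prop:alpha} and \ref{prop:hard} exclude a polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. So this convexity condition cannot be relaxed at all.

As an example, take the minimax concave penalty $g(t)=1-\max(1-K|t|,0)^2$ of \cite{Zhang}, with $K\ge1$. The largest convex minorant of $t^2+g(t)$ equals $2|t|$ on $[-1,1]$ and $t^2+1$ elsewhere. Hence $g^\flat(t)=1-\max(1-|t|,0)^2$. The quotient $g/g^\flat$ is at most $K$ and tends to $K$ at the origin, so $\alpha(g)=\beta(g)=K$ by Proposition \ref{prop:alpha}. For this penalty, the minimizer of $\Psi^\flat$ has ratio at most $K$, and every ratio in $[1,K)$ is NP-hard.

\section{Appendix}
We verify that the convex problems of Section 3 can be solved, and their solutions rounded, in polynomial time.

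\begin{lemma}\label{lema:bits}
Fix rational $p\ge1$ and $\lambda,\gamma,\epsilon>0$. Let $g=\lambda\varphi_\gamma$ and let $\phi$ be given by \eqref{eq:ls}. In polynomial time one can decide whether $\min\Psi_\gamma=0$ and, if so, find a minimizer. Otherwise the following statements hold:
\begin{itemize}
\item[(i)] A rational $x\in C$ with $\Psi^\flat(x)\le(1+\epsilon)\min\Psi_\gamma$ can be found in polynomial time.
\item[(ii)] If $p\ge2$ and $C=\R^n$, a rational feasible point of \eqref{model:sdp} with value at most $(1+\epsilon)\min\Psi_\gamma$ can be found in polynomial time.
\item[(iii)] From this point, one can find in randomized polynomial time an $x'$ such that, with probability at least $2/3$,
$$
\Psi_\gamma(x')\le(1+\epsilon)^3\inf_{s\ge0}\E\Psi_\gamma(x+s\Xi).
$$
\end{itemize}
\end{lemma}
\begin{proof}
We write $2^{\pm\mathrm{poly}}$ for bounds whose exponent is polynomial in the input length. The convex quadratic program $\mu:=\min\{\|Ax-b\|_2^2+\|Bx\|_2^2:x\in C\}$ can be solved exactly in polynomial time \cite{KTK}. If $\mu=0$, its solution has $\Psi_\gamma=0$. Otherwise $\mu\ge2^{-\mathrm{poly}}$, and
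$$
\min\Psi_\gamma\ge\min\big\{\mu/2,\ g\big(\sqrt{\mu/(2m)}\big)\big\}\ge2^{-\mathrm{poly}}.
$$
Thus additive errors $2^{-\mathrm{poly}}$ suffice. Since $A$ has full column rank, the minimizers of $\Psi_\gamma$ and $\Psi^\flat$ lie in a box of size $2^{\mathrm{poly}}$.

For Item (i), the function $g^\flat$ can be evaluated to any precision in polynomial time from \eqref{eq:env}. Apply the ellipsoid method \cite{GLS} in the affine hull of the intersection of $C$ with the box. The objective has Lipschitz constant $2^{\mathrm{poly}}$ there. Moving the computed point slightly toward a rational relative interior point restores exact feasibility at a cost $2^{-\mathrm{poly}}$.

For Item (ii), delete the zero rows of $B$, eliminate $u=Bx-v$, and restrict $z$ to $[\vartheta,1-\vartheta]^m$ with $\vartheta=2^{-\mathrm{poly}}$. Consider the feasible point built from a minimizer of $\Psi_\gamma$ in the proof of Proposition \ref{prop:round}. Replace $z_i=0$ by $\vartheta$ and $z_i=1$ by $1-\vartheta$, and set $v_i=z_i(Bx)_i$. The point remains feasible, and its value grows by at most $2^{-\mathrm{poly}}$. On a box of size $2^{\mathrm{poly}}$, the objective and the constraint functions now have Lipschitz constants $2^{\mathrm{poly}}$. The point $x=0$, $X=I$, $v=0$, $z_i=1/2$ is the center of a feasible ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method applies as before.

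For Item (iii), we may assume $\Sigma\ne0$. Set $F(s):=\E\Psi_\gamma(x+s\Xi)$. For $0<s\le s'$, the density of $s\xi$ is at most $s'/s$ times that of $s'\xi$. Applying this to each row of $B$ gives $F(s)\le(s'/s)F(s')$. Since $g$ is Lipschitz and $\Sigma$ is rational, we also have
$$
F(0)\le F(s)+2^{\mathrm{poly}}s,\qquad F(s)\ge s^2\tr(A\Sigma A^\top)\ge2^{-\mathrm{poly}}s^2.
$$
Consider the set consisting of $0$ and the powers of $1+\epsilon$ between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. It has polynomial size and contains an $s$ with $F(s)\le(1+\epsilon)\inf F$. For this $s$, Markov's inequality gives $\Psi_\gamma(x+s\Xi)\le(1+\epsilon)F(s)$ with probability at least $\epsilon/(1+\epsilon)$. Draw a sufficiently large constant number of samples for each $s$ in the set, and return the best one. Sampling and evaluating with polynomially many bits costs at most one further factor $1+\epsilon$.
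\end{proof}

\end{document}
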